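# The Label Distribution Margin Generalizes Uniformly in the Number of Labels: A Spectral Bound for Linear Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang & Geng (2021) bound the error of a linear predictor with $m$ labels and weights $\|w_j\|\le\Lambda$ by its empirical label distribution margin loss plus a term of order $m/\sqrt n$. We replace this term by an explicit function of the eigenvalues $\lambda_i$ of the second-moment operator of the inputs, assuming only a finite second moment. Under a mild nondegeneracy condition, the new term is optimal up to a universal constant for every $m$, $n$ and eigenvalue sequence, in the worst case over distributions whose eigenvalues are bounded by that sequence. For every fixed spectrum it tends to zero uniformly in $m$, even in infinite dimension. The worst-case rate is $O(n^{-1/2})$ uniformly in $m$ exactly when $\sum_i\sqrt{\lambda_i}<\infty$. For the ordinary multi-class margin and polynomially decaying eigenvalues, the corresponding rate is at best inverse polylogarithmic.

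## Introduction

**Setting.** The instance $x$ lies in a separable Hilbert space $\mathbb H$, and $\mathbb E\|x\|^2<\infty$. We may take $\mathbb H$ infinite-dimensional. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[x\otimes x]$.

Each $x$ carries a label distribution $D_x=(d_x^1,\dots,d_x^m)$, $m\ge2$, from which its label is drawn. The most and second most probable labels are $y_x$ and $y'_x$, and $L_x$ is the one-hot vector of $y_x$. The hypothesis space is
$$\mathcal F=\{x\mapsto W^\top x=(\langle w_j,x\rangle)_{j\le m}:\ \|w_j\|\le\Lambda\}.$$
The prediction $\hat y_x$ is the smallest index maximizing $f_j(x)$. For $0<\rho<1$ and an i.i.d. sample of size $n$, let
$$R(f)=\mathbb P(\hat y_x\ne y_x),\qquad \hat R_\rho(f)=\frac1n\sum_{i=1}^n\Phi_\rho(\|f(x_i)-L_{x_i}\|_1),$$
where $\Phi_\rho(t)=\min\{1,(t-\rho)_+/(1-\rho)\}$. We study $\mathrm{Gap}=\sup_{f\in\mathcal F}\,(R(f)-\hat R_\rho(f))$.

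**Earlier work.** For $\|x\|\le r$, Theorem 3 of (Wang & Geng, 2021) gives, with probability at least $1-\delta$,
$$\mathrm{Gap}\le\frac{2\sqrt2\,m\Lambda r}{(1-\rho)\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
The ordinary multi-class margin is at least $1-\|f(x)-L_x\|_1$, so multi-class margin bounds also apply. They reduce $m$ to $\sqrt m$ up to logarithms (Guermeur, 2017; Lei et al., 2019). In dimension $q$, the Natarajan dimension gives $\sqrt{mq/n}$ up to logarithms (Daniely et al., 2012). All of these bounds become vacuous as $m$ grows. For two labels, Sabato et al. (2013) obtained a bound in terms of the $\lambda_i$, with a logarithmic loss in $n$.

**Results.** Put $k=\min\{m,n\}$, $a_i=\Lambda\sqrt{\lambda_i}/(1-\rho)$ and $\tau_t=\sum_{i>t}a_i^2$. Define
$$\Gamma=\min_{h\in\{0,1,2,\dots\}}\big\{\sqrt h+B_h\big\},\qquad B_h=\sum_{i=h+1}^{h+k}a_i+\sqrt{k\,\tau_{h+k}}.\tag{2}$$
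Theorem 1 replaces the first term of (1) by $C\Gamma/\sqrt n$. Throughout, $C$ denotes a universal constant that may change between occurrences.

Taking $h=0$ gives $\Gamma\le\sqrt{2m}\,\Lambda r/(1-\rho)$, and taking $h=q$ gives $\Gamma\le\sqrt q$. The main point is that $\Gamma$ can stay bounded when the number of labels and the dimension are both unbounded. Since $k\tau_k\le ka_k\sum_ia_i\le(\sum_ia_i)^2$, we have
$$\Gamma\le\frac{2\Lambda}{1-\rho}\sum_i\sqrt{\lambda_i}.\tag{3}$$

Theorem 2 shows that, whenever $\Gamma\ge1$, the worst-case expected gap under the given eigenvalue bounds has order exactly $\min\{1,\Gamma/\sqrt n\}$. Theorem 3 improves both branches of the bound for the Label Distribution Learning Machine (Wang & Geng, 2021, Theorem 6). Theorem 4 shows that Theorem 1 fails for the ordinary margin loss.

These are improvements in order, and we do not optimize constants. We also do not address faster rates at small empirical loss, such as the binary bounds of (Larsen & Schalburg, 2025).

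**Method.** We show that near a $t$-dimensional subspace, only $O(t)$ labels can compete closely with a label of positive $\ell_1$ margin. We test these labels through random projections of the scores, and add the tests over a doubling sequence of eigenspaces.

Projecting scores comes from output coding (Dietterich & Bakiri, 1995; Allwein et al., 2000; Hsu et al., 2009). The labels are selected by a variant of ridge leverage scores (Alaoui & Mahoney, 2015). The two-stage cover in Lemma 4 follows (Sabato et al., 2013), with generic chaining in place of their entropy sum.

The known facts we need are collected in one lemma. For $K\subset\mathbb R^n$, let
$$\gamma_2(K)=\inf\sup_{u\in K}\sum_{l\ge0}2^{l/2}\operatorname{dist}(u,K_l),$$
where the infimum is over *admissible* sequences: $K_l\subset\mathbb R^n$, $|K_0|=1$ and $|K_l|\le2^{2^l}$. Let $\sigma$ be a vector of independent uniform signs, and write $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(x_i)$.

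**Lemma 1.**

(a) (Talagrand, 2014, Chapter 2.) For bounded $K$ and a standard Gaussian vector $g$,
$$\gamma_2(K)\le C\,\mathbb E\sup_{u\in K}\langle g,u\rangle,\qquad \mathbb E\sup_{u,u'\in K}\langle\sigma,u-u'\rangle^2\le C\gamma_2(K)^2.$$

(b) (Haussler, 1995.) Let $t\ge1$ and $0<\varepsilon\le1$. A $[-1,1]$-valued class of pseudo-dimension at most $t$ has an $\varepsilon$-cover of size at most $(C/\varepsilon)^{2t}$ in $L_2$ of any probability measure.

(c) (Mohri et al., 2018.) The expected supremum over $\mathcal G$ of the empirical mean minus the true mean, or of the reverse difference, is at most $2\mathfrak R_n(\mathcal G)$. Composition with a 1-Lipschitz function does not increase $\mathfrak R_n$. Also, $\mathfrak R_n$ is subadditive under sums and pointwise minima of classes.

## A. Proof of Theorem 1

**Theorem 1.** Suppose $\mathbb E\|x\|^2<\infty$, and fix $m\ge2$, $n\ge1$, $\Lambda>0$ and $0<\rho<1$. Then $\mathbb E\,\mathrm{Gap}\le C\Gamma/\sqrt n$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies
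$$R(f)\le\hat R_\rho(f)+\frac{C\,\Gamma}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The proof uses three lemmas. Given a subspace $V$, write $x^\perp$ for the component of $x$ orthogonal to $V$. The first lemma bounds the scores of all but $O(\dim V)$ labels by one Euclidean seminorm.

**Lemma 2.** Let $\|w_j\|\le1$ for all $j$, and let $\dim V=t\ge0$. There are a set $J$ of at most $144t$ labels and a linear map $A:\mathbb R^t\to V$ such that $Q(x)=(\|A^\top x\|^2+2\|x^\perp\|^2)^{1/2}$ satisfies, for all $x$,
$$|\langle w_j,x\rangle|\le Q(x)\quad(j\notin J),\qquad Q(x)^2\le\tfrac1{18}\|W^\top x\|_2^2+10\|x^\perp\|^2.$$

**Proof of Lemma 2.** Define $G:\mathbb H\to\mathbb R^m\oplus V^\perp$ by $Gx=(W^\top x,12x^\perp)$. The space $G(V^\perp)$ is closed, because $G$ is bounded below on $V^\perp$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. Then $\Pi G$ vanishes on $V^\perp$, so its range $E$ has dimension at most $t$. Put $N(x)=\|\Pi Gx\|$, and choose $A:\mathbb R^t\to V$ with $\|A^\top x\|^2=N(x)^2/18$. The second inequality follows from $N(x)\le\|Gx\|$.

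Let $\pi_j$ be the norm of the projection onto $E$ of the $j$th coordinate vector of $\mathbb R^m$. Since $\sum_j\pi_j^2\le t$, the set $J=\{j:\pi_j>1/12\}$ has at most $144t$ elements.

Fix $x$. We have $\Pi Gx=G\tilde x$ for some $\tilde x\in x+V^\perp$. This vector lies in $E$ and has norm $N(x)$. Hence $\|\tilde x^\perp\|\le N(x)/12$, and $|\langle w_j,\tilde x\rangle|\le N(x)/12$ for $j\notin J$. As $x-\tilde x=x^\perp-\tilde x^\perp$, every $j\notin J$ satisfies
$$|\langle w_j,x\rangle|\le N(x)/6+\|x^\perp\|\le Q(x).\qquad\square$$

Next we define two tests. One compares a score with the other scores, and the other compares it with a threshold.

**Definition.** For $s\ge0$, let $\theta_s$ clip a real number to $[-s,s]$. For $v\in\mathbb R^m$, a label $y$ and $Q\ge0$, let
$$\mu(v,y)=v_y-\sum_{j\ne y}|v_j|,$$
$$T_s(v,y)=\mathbb EU-\mathbb E|U-U'|,\qquad S_s(v,y,Q)=\mathbb E\,\theta_s\big(\operatorname{sgn}(g_y)\langle g,v\rangle-Q|g_0|\big).$$
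Here $U=\theta_s(\xi_y\langle\xi,v\rangle)$ with $\xi$ uniform on $\{\pm1\}^m$, and $U'$ is an independent copy of $U$. The variables $g\in\mathbb R^m$ and $g_0\in\mathbb R$ are independent standard Gaussians.

**Lemma 3.** There is a universal $c_0>0$ for which the following hold, with $\mu=\mu(v,y)$.

(a) If $v_j\ge v_y$ for some $j\ne y$, then $T_s\le0$.

(b) If $\mu>0$, then $T_s\ge\min\{s,\mu\}$.

(c) If $v_y\le Q$, then $S_s\le0$.

(d) If $\mu>0$ and $Q\le v_y/2$, then $S_s\ge c_0\min\{s,\mu\}$.

**Proof of Lemma 3.** Write $Y=\xi_y\langle\xi,v\rangle=v_y+\sum_{j\ne y}\eta_jv_j$, where the $\eta_j=\xi_y\xi_j$ are independent uniform signs. We use repeatedly that $\theta_s$ is odd and nondecreasing.

(a) Let $u_\pm=\mathbb E[U\mid\eta_j=\pm1]$. Given $\eta_j=-1$, the variable $Y$ is symmetric about $v_y-v_j\le0$, so $u_-\le0$. The two copies have opposite $\eta_j$ with probability $1/2$, so $\mathbb E|U-U'|\ge|u_+-u_-|/2$. Thus $T_s\le\min\{u_+,u_-\}\le0$.

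(b) The variable $Y$ lies in $[\mu,2v_y-\mu]$, and its mean is the midpoint. Let $u_0=\theta_s(\mu)$ and $u_1=\theta_s(2v_y-\mu)$. The claim is immediate if $u_0=u_1$. Otherwise put $Z=(U-u_0)/(u_1-u_0)\in[0,1]$. Concavity of $\theta_s$ on $[0,\infty)$ gives $\mathbb EZ\ge1/2$. Since $|Z-Z'|\le Z+Z'-2ZZ'$,
$$\mathbb E|Z-Z'|\le2\,\mathbb EZ\,(1-\mathbb EZ)\le\mathbb EZ.$$
Hence $\mathbb E|U-U'|\le\mathbb EU-u_0$, as required.

(c) We can write $\operatorname{sgn}(g_y)\langle g,v\rangle=v_y|g_y|+\nu g_*$, where $\nu^2=\sum_{j\ne y}v_j^2$ and $g_*$ is a standard Gaussian independent of $(g_y,g_0)$. If $v_y\le Q$, the argument of $\theta_s$ is at most the symmetric variable $Q(|g_y|-|g_0|)+\nu g_*$.

(d) The variable $X=v_y(|g_y|-|g_0|)/2+\nu g_*$ is symmetric, so
$$S_s\ge\mathbb E\big[\theta_s(X+v_y|g_y|/2)-\theta_s(X)\big].$$
The integrand is nonnegative. The event
$$|g_y|\in[2,\tfrac94],\qquad|g_0|\in[\tfrac52,\tfrac{11}4],\qquad|g_*|\le\tfrac18$$
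has a universal probability $2c_0>0$. On this event $X\in[-v_y/2,0]$, because $\nu\le v_y$. The integrand is then at least $\theta_s(v_y/2)\ge\min\{s,\mu\}/2$. $\square$

Both tests are averages of functions of two clipped affine forms. The next lemma bounds the complexity of such averages.

**Lemma 4.** Fix $x_1,\dots,x_n\in\mathbb H$, scales $s_i\ge0$, a subspace $V$ of dimension $t$, and $M\ge0$. Let $\omega$ be a random element. For each $i$, fix, measurably in $\omega$, reals $b_{i\omega},b'_{i\omega}$ and a function $H_{i\omega}:\mathbb R^2\to\mathbb R$ that vanishes at the origin and is 8-Lipschitz in each argument. Let $\mathcal U\subset\mathbb R^n$ consist of the vectors with coordinates
$$u_i=\mathbb E_\omega H_{i\omega}\big(\theta_{s_i}(\langle w_\omega,x_i\rangle+b_{i\omega}),\ \theta_{s_i}(\langle w'_\omega,x_i\rangle+b'_{i\omega})\big),\tag{4}$$
where $w_\omega,w'_\omega$ are any measurable maps with $\mathbb E\|w_\omega^\perp\|^4\le3M^2$ and $\mathbb E\|(w'_\omega)^\perp\|^4\le3M^2$. Then
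$$\mathbb E_\sigma\sup_{u\in\mathcal U}\langle\sigma,u\rangle\le C\Theta,\qquad\text{where }\ \Theta^2=t\sum_is_i^2+M\sum_i\|x_i^\perp\|^2.$$

**Proof of Lemma 4.** We may assume $M>0$, since the case $M=0$ follows by taking a limit.

*One affine form.* Fix $b\in\mathbb R^n$ and $\kappa\ge1$, and let
$$K=\big\{(\theta_{s_i}(\langle w,x_i\rangle+b_i))_i:\ \|w^\perp\|\le\kappa\sqrt M\big\}.$$
We claim that $\gamma_2(K)\le C\kappa\Theta$.

The set $\mathcal E=\{(\langle w,x_i^\perp\rangle)_i:\|w\|\le\kappa\sqrt M\}$ has Gaussian width $\kappa\sqrt M\,\mathbb E\|\sum_ig_ix_i^\perp\|\le\kappa\Theta$. By Lemma 1(a), there is an admissible sequence $(\mathcal E_l)$ with $\sum_l2^{l/2}\operatorname{dist}(e,\mathcal E_l)\le C\kappa\Theta$ for all $e\in\mathcal E$.

For $e\in\mathbb R^n$, put $K(e)=\{(\theta_{s_i}(\langle z,x_i\rangle+e_i+b_i))_i:z\in V\}$. Discarding the coordinates with $s_i=0$ and dividing the others by $s_i$ gives a $[-1,1]$-valued class. Its pseudo-dimension is at most $t$, since it comes from a linear space of dimension at most $t$ by a translation and a monotone map.

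Apply Lemma 1(b) with weights proportional to $s_i^2$. It gives a cover $N_l(e)$ of $K(e)$ with at most $2^{2^l}$ points, one point if $l=0$, and radius
$$\varepsilon_l=C\|s\|_2\,2^{-2^l/(2t)}.$$
When $t=0$ or $s=0$, take $\varepsilon_l=0$. In all cases $\sum_l2^{l/2}\varepsilon_l\le C\sqrt t\,\|s\|_2$.

Set $K_{l+1}=\bigcup_{e\in\mathcal E_l}N_l(e)$ and $K_0=K_1$. This sequence is admissible. Every $u\in K$ belongs to $K(e)$ for some $e\in\mathcal E$. Clipping is 1-Lipschitz, so $\operatorname{dist}(u,K_{l+1})\le\operatorname{dist}(e,\mathcal E_l)+\varepsilon_l$. The claim follows.

*Two affine forms.* Fix $\omega$, and let $F_\omega(w,w')\in\mathbb R^n$ be the vector inside the expectation in (4). Take the product of the admissible sequences for its two arguments, shift the index by one, and apply the maps $H_{i\omega}$. This shows that, for each integer $p\ge0$, the set
$$\{F_\omega(w,w'):\ \|w^\perp\|,\|(w')^\perp\|\le2^p\sqrt M\}$$
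has $\gamma_2$ at most $C2^p\Theta$. Let $Z_{\omega,p}$ be the supremum of $|\langle\sigma,F_\omega(w,w')-F_\omega(0,0)\rangle|$ over this set, and put $Z_\omega^2=\sum_p16^{-p}Z_{\omega,p}^2$. Lemma 1(a) gives $\mathbb E_\sigma Z_\omega^2\le C\Theta^2$.

*Averaging.* Given $u\in\mathcal U$, let $p(\omega)$ be the least $p\ge0$ with $\|w_\omega^\perp\|,\|(w'_\omega)^\perp\|\le2^p\sqrt M$. Then
$$\mathbb E\,16^{p(\omega)}\le1+16M^{-2}\,\mathbb E\big(\|w_\omega^\perp\|^4+\|(w'_\omega)^\perp\|^4\big)\le97.$$
By the Cauchy–Schwarz inequality,
$$\langle\sigma,u-\mathbb E_\omega F_\omega(0,0)\rangle\le\mathbb E_\omega[4^{p(\omega)}Z_\omega]\le\big(97\,\mathbb E_\omega Z_\omega^2\big)^{1/2}.$$
Neither the right side nor the subtracted vector depends on $u$. Taking the supremum over $u$ and then the expectation over $\sigma$ proves the lemma. $\square$

We will check the moment condition through the inequality
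$$\mathbb E\Big\|\sum_j\xi_jz_j\Big\|^4\le3\Big(\sum_j\|z_j\|^2\Big)^2.\tag{5}$$
Expanding the fourth power proves (5) for independent symmetric $\xi_j$ that are standard Gaussian or bounded by 1.

**Proof of Theorem 1.** Since $\hat R_\rho$ is continuous in $W$, we may restrict $W$ to a countable set for which the pairs $(W,R(f))$ are dense among all such pairs. This settles measurability.

Replace $x$ by $\Lambda x/(1-\rho)$ and $W$ by $W/\Lambda$. In these *normalized units*, $\|w_j\|\le1$, the eigenvalues are $a_i^2$, and $v=W^\top x$ equals $f(x)/(1-\rho)$. Write $y=y_x$ and $\mu=\mu(v,y)$. Since $1-\|f(x)-L_x\|_1\le(1-\rho)\mu$,
$$1-\Phi_\rho(\|f(x)-L_x\|_1)\le\min\{1,\mu_+\}.\tag{6}$$

*Step 1: the levels.* Fix $h\ge0$. Put $t_l=2^l(2h+1)-1$, and let $l^*$ be the least $l\ge0$ with $t_l\ge h+k$. Let $V_l$ be the span of the top $t_l$ eigenvectors, and let $r_l(x)=\operatorname{dist}(x,V_l)$. Thus $\mathbb Er_l^2=\tau_{t_l}$. Define the scales
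$$s_0(x)=1,\qquad s_{l+1}(x)=10\,r_l(x).$$
None of these objects depends on $W$.

For $l<l^*$, apply Lemma 2 to $W$ and $V_l$, obtaining $J_l$, $A_l$ and $Q_l$. Let $v^l$ be $v$ with the coordinates outside $J_l$ set to zero, and define
$$\Psi_l(x)=\Big(\min\big\{T_{s_l(x)}(v^l,y),\ c_0^{-1}S_{s_l(x)}(v^l,y,Q_l(x))\big\}\Big)_+.$$
At the last level there are two cases:

- If $m\le n$, put $\Psi_{l^*}=(T_{s_{l^*}}(v,y))_+$ and $\zeta=0$.
- If $m>n$, put $\Psi_{l^*}=0$ and $\zeta=s_{l^*}$.

Finally, let $\Psi=\min\{1,\sum_{l\le l^*}\Psi_l\}$.

*Step 2: a pointwise comparison.* We show that
$$\min\{1,\mu_+\}-\zeta(x)\le\Psi(x)\le\mathbb I[\hat y_x=y_x].\tag{7}$$

Suppose $\Psi_l>0$ for some $l<l^*$. Lemma 3(c) gives $v^l_y>Q_l\ge0$. Hence $y\in J_l$, and $v_y$ exceeds every score outside $J_l$. By Lemma 3(a), it also exceeds every other score inside $J_l$. So $\hat y_x=y$. If $\Psi_{l^*}>0$, Lemma 3(a) gives the same conclusion. This proves the right inequality.

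For the left inequality we may assume $\mu>0$. Let $l$ be the first index below $l^*$ with $v_y\ge10r_l$, or $l=l^*$ if there is none. If $l\ge1$, then $s_l>v_y\ge\mu$. Therefore $\min\{s_l,\mu\}\ge\min\{1,\mu\}$ in all cases.

If $l=l^*$, the inequality follows from Lemma 3(b) when $m\le n$, and from the definition of $\zeta$ when $m>n$. If $l<l^*$, we use $\|v\|_2^2\le2v_y^2$, which holds because $\mu>0$. Lemma 2 then gives
$$Q_l^2\le v_y^2/9+v_y^2/10<v_y^2/4.$$
It follows that $y\in J_l$ and $\mu(v^l,y)\ge\mu$. Lemma 3(b) and (d) yield $\Psi_l\ge\min\{s_l,\mu\}$, which proves (7).

Write $\mathfrak R_n(\Psi_l)$ for the complexity of the class obtained as $W$ varies. By (6), (7) and Lemma 1(c),
$$\mathbb E\,\mathrm{Gap}\le2\sum_{l\le l^*}\mathfrak R_n(\Psi_l)+\mathbb E\zeta.\tag{8}$$

*Step 3: the cost of one level.* Let $l<l^*$. The test $T$ has the form (4) with $\omega=(\xi,\xi')$, zero offsets, and
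$$w_\omega=\sum_{j\in J_l}\xi_jw_j,\qquad w'_\omega=\sum_{j\in J_l}\xi'_jw_j,\qquad H(u,u')=\xi_yu-|\xi_yu-\xi'_yu'|.$$

For $S$, let $g'\in\mathbb R^{t_l}$ and $g''\in\mathbb R$ be further independent standard Gaussians. Then $Q_l(x)g_0$ has the same law as $\langle A_lg',x\rangle+\sqrt2\,g''r_l(x)$. For a sign $\epsilon$ and reals $z,z'$,
$$\theta_s(\epsilon z-|z'|)=\min\{\epsilon\,\theta_s(z+z'),\ \epsilon\,\theta_s(z-z')\}.$$
Thus $S$ has the form (4) with $\omega=(g,g',g'')$, weights $\sum_{j\in J_l}g_jw_j\pm A_lg'$, offsets $\pm\sqrt2\,g''r_l(x)$, and $H(u,u')=\min\{\operatorname{sgn}(g_y)u,\operatorname{sgn}(g_y)u'\}$.

In both cases $W$ enters only through the weights. Since $A_lg'\in V_l$, inequality (5) allows $M=144t_l$. Lemma 4, Lemma 1(c) and Jensen's inequality give
$$\sqrt n\,\mathfrak R_n(\Psi_l)\le C\Big(\sqrt{t_l\,\mathbb Es_l^2}+\sqrt{t_l\tau_{t_l}}\Big).$$

At the last level, if $m\le n$, the same argument for $T$ applies with $M=m=k$, and $\tau_{t_{l^*}}\le\tau_{h+k}$. If $m>n$, then $t_{l^*}\ge n$, so $\sqrt n\,\mathbb E\zeta\le(t_{l^*}\mathbb Es_{l^*}^2)^{1/2}$. Now $t_0\mathbb Es_0^2=2h$ and $\mathbb Es_{l+1}^2=100\tau_{t_l}$. Hence (8) becomes
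$$\sqrt n\,\mathbb E\,\mathrm{Gap}\le C\Big(\sqrt h+\sqrt{k\tau_{h+k}}+\sum_{l<l^*}\sqrt{t_{l+1}\tau_{t_l}}\Big).\tag{9}$$

*Step 4: summing the levels.* This step is the dyadic argument behind Stechkin's inequality. Put $n_l=t_l-h+1$. Then $2n_l\le n_{l+1}\le3n_l$ and $t_{l+1}\le4n_l$. Also $n_l\le k$ for $l<l^*$.

Let $\bar a_i=a_{h+i}$ for $i\le k$, and $\bar a_i=0$ otherwise. For $l<l^*$ we have $\tau_{t_l}=\tau_{h+k}+\sum_{i\ge n_l}\bar a_i^2$. The first part contributes a geometric sum, $\sum_{l<l^*}\sqrt{n_l\tau_{h+k}}\le C\sqrt{k\tau_{h+k}}$. For the second part, monotonicity of $\bar a$ gives
$$\sum_l\Big(n_l\sum_{i\ge n_l}\bar a_i^2\Big)^{1/2}\le\sum_l\sum_{p\ge l}\sqrt{2n_ln_p}\ \bar a_{n_p}\le C\sum_pn_p\bar a_{n_p}\le C\sum_i\bar a_i.$$
The last inequality uses $n_p\bar a_{n_p}\le2\sum_{n_{p-1}<i\le n_p}\bar a_i$, with $n_{-1}=0$.

The right side of (9) is therefore at most $C(\sqrt h+B_h)$. Minimizing over $h$ proves the bound in expectation. Changing one sample point changes $\mathrm{Gap}$ by at most $1/n$, so McDiarmid's inequality gives the high-probability bound. $\square$

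## B. Proof of Theorem 2

Fix a nonnegative, nonincreasing, summable sequence $(\lambda_i)$, and compute $\Gamma$ from it. Let $\Delta(n,m)$ be the supremum of $\mathbb E\,\mathrm{Gap}$ over all distributions of $(x,D_x)$ whose $i$th eigenvalue is at most $\lambda_i$ for every $i$. No almost sure bound on $\|x\|$ is imposed.

**Theorem 2.** For all $m\ge2$, $n\ge1$, $\Lambda>0$ and $0<\rho<1$ such that $\Gamma\ge1$,
$$2^{-14}\min\Big\{1,\frac\Gamma{\sqrt n}\Big\}\le\Delta(n,m)\le C\min\Big\{1,\frac\Gamma{\sqrt n}\Big\}.$$

Since $B_0\ge\sqrt{\tau_0}$, the condition $\Gamma\ge1$ holds whenever $\Lambda^2\sum_i\lambda_i\ge(1-\rho)^2$. The hard distributions are built from the following weights.

**Lemma 5.** If $\Gamma>0$, there are $\beta_i\in[0,1]$ with
$$\sum_i\beta_i^2\le k,\qquad\sum_ia_i^2\beta_i^2\le1,\qquad\sum_ia_i\beta_i=\Gamma/4.$$

**Proof of Lemma 5.** Take $h=\lfloor\Gamma^2/4\rfloor$, so that $B_h\ge\Gamma/2$. If the first term of $B_h$ is at least the second, let $\beta$ be the indicator of $\{h+1,\dots,h+k\}$. Otherwise $ka_{h+k}<\sqrt{k\tau_{h+k}}$, and we let $\beta_i=a_i\sqrt{k/\tau_{h+k}}$ for $i>h+k$ and $\beta_i=0$ elsewhere.

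In both cases $\beta_i\le1$, $\sum\beta_i^2\le k$ and $\sum a_i\beta_i\ge\Gamma/4$. Scale $\beta$ down to obtain equality in the last relation. Then
$$\sum_ia_i^2\beta_i^2\le\min\{a_{h+1}\Gamma/4,\ ka_{h+1}^2\}.$$
This finishes the proof unless $a_{h+1}>4/\Gamma$ and $a_{h+1}^2>1/k$.

In that case, take instead $\beta_i=\Gamma/(4(h+1)a_i)$ for $i\le h+1$, and $\beta_i=0$ elsewhere. Put $\vartheta=\Gamma^2/(16(h+1))\le1$. Then $\beta_i\le\vartheta$, $\sum\beta_i^2\le k\vartheta$, $\sum a_i^2\beta_i^2=\vartheta$ and $\sum a_i\beta_i=\Gamma/4$. $\square$

**Proof of Theorem 2.** The upper bound follows from Theorem 1, because $\Gamma$ is nondecreasing in each $\lambda_i$ and $\mathrm{Gap}\le1$.

For the lower bound, work in normalized units with an orthonormal basis $(e_i)$. All label distributions will be one-hot on labels in $\{2,\dots,m\}$, so a zero score vector is always an error. Any unassigned probability is placed at $x=0$ with label 2. Note that
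$$v=\eta L_x,\quad0\le\eta\le1\quad\Longrightarrow\quad1-\Phi_\rho(\|f(x)-L_x\|_1)=\eta.\tag{10}$$

Multiply the weights of Lemma 5 by $\min\{\Gamma,\sqrt n\}/(8\Gamma)$. Put $b_i=a_i\beta_i/\sqrt n$ and $b=\frac1{64}\min\{1,\Gamma/\sqrt n\}$. Then
$$\beta_i\le\frac18,\qquad\sum_i\beta_i^2\le\frac k{64}\le\frac{m-1}{32},\qquad\sum_inb_i^2\le\frac1{64},\qquad\sum_ib_i=2b.$$
Call $i$ *heavy* if $nb_i\ge1/32$, and *light* if $0<nb_i<1/32$. One of the two types has $\sum b_i\ge b$. In each case below, sums run over that type only.

*Heavy case.* There are finitely many heavy indices. Assign them one at a time to the label in $\{2,\dots,m\}$ whose current load $\sum\beta_i^2$ is smallest. Every final load is at most $1/32+1/64<1$. Give the point $e_i/\beta_i$ its assigned label and probability $p_i=nb_i^2$. The second moment in direction $e_i$ is $a_i^2$.

Let $\hat p_i$ be the empirical frequency of this point. Set $w_j=\sum\beta_ie_i$, summed over the indices assigned to $j$ that have $\hat p_i>p_i$. By (10),
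$$R(f)-\hat R_\rho(f)=\sum_i(\hat p_i-p_i)_+.$$
A centered binomial variable $X$ with variance $s$ has $\mathbb EX^4\le3s^2+s$. Hölder's inequality then gives $\mathbb E|X|\ge s/\sqrt{3s+1}\ge\frac12\min\{s,\sqrt s\}$. As $p_i\le1/2$,
$$\mathbb E(\hat p_i-p_i)_+\ge\tfrac18\min\{p_i,\sqrt{p_i/n}\}\ge b_i/256.$$
Hence $\mathbb E\,\mathrm{Gap}\ge b/256$.

*Light case.* Put $p_i=\max\{b_i,\beta_i^2/n\}$ and $\alpha_i=\beta_i/\sqrt{np_i}\le1$. Then $np_i\le1/32$, and $\sum p_i\le2b+k/(64n)<1$. Choose distinct numbers $u_2,\dots,u_m\in[1/2,1]$. Give the point $u_ja_ie_i/\sqrt{p_i}$ label $j$ and probability $p_i/(m-1)$. The second moment in direction $e_i$ is at most $a_i^2$.

A sample point on the ray of $e_i$ has *cost* $\alpha_i^2$, and the origin has cost zero. Call a nonzero sample point *usable* if

- no other sample point lies on its open ray, and
- the other sample points with its label have total cost at most 1.

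Given the point, the first condition fails with probability at most $np_i\le1/32$. By Markov's inequality, the second fails with probability at most $\sum\beta_i^2/(m-1)\le1/32$. So the point is usable with probability at least $1/2$.

Set $w_j=\frac12\sum\alpha_ie_i$, summed over the usable points with label $j$. Then $\|w_j\|^2\le1/2$. At a usable point, (10) applies with $\eta=u_jb_i/(2p_i)\ge b_i/(4p_i)$. Therefore
$$\mathbb E[1-\hat R_\rho(f)]\ge\tfrac18\sum_ib_i.$$
The predictor is correct only on sampled rays, and for at most one label on each. Thus
$$\mathbb E[1-R(f)]\le\sum_i\frac{np_i^2}{m-1}\le\frac1{32}\sum_ib_i+\frac{\sum_i\beta_i^4}{n(m-1)}\le\frac1{32}\sum_ib_i+\frac1{2048\,n}.$$
Since $\Gamma\ge1$, the last term is at most $b/32$. Subtracting gives $\mathbb E\,\mathrm{Gap}\ge b/16$.

In both cases $\mathbb E\,\mathrm{Gap}\ge b/256$, which is the stated bound. $\square$

**Corollary 1.** Fix $\Lambda$, $\rho$ and a summable sequence $(\lambda_i)$ as above.

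(a) $\sup_m\Delta(n,m)\to0$ as $n\to\infty$.

(b) $\sup_m\Delta(n,m)=O(n^{-1/2})$ if and only if $\sum_i\sqrt{\lambda_i}<\infty$.

(c) If $a_i^2=i^{-\alpha}$ with $\alpha>1$, then, with constants depending only on $\alpha$,
$$\Delta(n,m)\asymp\frac1{\sqrt n}\cdot\begin{cases}1,&\alpha>2,\\ \log(1+\min\{m,n\}),&\alpha=2,\\ \min\{m,n\}^{1-\alpha/2},&1<\alpha<2.\end{cases}$$

**Proof.** (a) Splitting $\tau_k$ at $n$ and arguing as for (3) gives $B_0\le2\sum_{i\le n}a_i+\sqrt{n\tau_n}$. For each fixed $H$, we have $\sum_{i\le n}a_i\le\sum_{i\le H}a_i+\sqrt{n\tau_H}$. Divide by $\sqrt n$, let $n\to\infty$, and then let $H\to\infty$.

(b) Sufficiency follows from (3). If $\sum a_i=\infty$ and $m\ge n$, then $B_h\to\infty$ as $n\to\infty$ for each fixed $h$. Hence $\Gamma\to\infty$, and Theorem 2 gives $\sqrt n\,\Delta\to\infty$.

(c) Here $1\le\Gamma\le\sqrt{2n\tau_0}$, so it suffices to estimate $\Gamma$. The upper estimates follow from $h=0$. For $\alpha=2$, we have $B_h\ge\log(k+1)-\log(h+1)$ and $\sqrt h\ge\log(h+1)$. For $\alpha<2$, either $h\ge k$ and $\sqrt h\ge k^{1-\alpha/2}$, or $h<k$ and $B_h\ge k(2k)^{-\alpha/2}$. $\square$

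## C. Proof of Theorem 3

Let $L_1^*=\mathbb E[1-d_x^{y_x}]$ and $L_2^*=\mathbb E[1-d_x^{y'_x}]$. Define
$$\hat R'(f)=\frac1n\sum_{i=1}^n\min\Big\{1,\sum_{j\ne y_{x_i}}|f_j(x_i)-d_{x_i}^j|\Big\},\qquad\Gamma'=\Big(\sum_i\min\{1,m\Lambda^2\lambda_i\}\Big)^{1/2}.$$
The loss in $\hat R'$ is at most the loss $\min\{1,\ell_\beta+\beta\}$ used to prove Theorem 6 of (Wang & Geng, 2021), where $\ell_\beta$ is the $\beta$-insensitive loss. Both complexity terms in that theorem are linear in $m$.

**Theorem 3.** Under the assumptions of Theorem 1, let $y$ be drawn from $D_x$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathbb P(\hat y_x\ne y)\le\min\Big\{L_1^*+\hat R_\rho(f)+\frac{C\Gamma}{\sqrt n},\ \ L_2^*+\hat R'(f)+\frac{C\Gamma'}{\sqrt n}\Big\}+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

For $\|x\|\le r$ we have $\Gamma'\le\sqrt m\,\Lambda r$. We do not claim that the second branch is optimal or uniform in $m$.

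**Proof.** We prove each branch with failure probability $\delta/2$. The first follows from Theorem 1, because
$$\mathbb P(\hat y_x\ne y)-L_1^*=\mathbb E[d_x^{y_x}-d_x^{\hat y_x}]\le R(f).$$

For the second, use the original units and put $u=f(x)-D_x$. Let the $\xi_j$ be independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Set $Z=\sum_{j\ne y_x,y'_x}\xi_ju_j$ and
$$F_1=\mathbb E_\xi\theta_2(u_{y'_x}+Z),\qquad F_2=2\,\mathbb E_\xi|\theta_2(Z)|,\qquad\psi=\min\{1,|F_1|+F_2\}.$$
Since $\mathbb E\theta_2(Z)=0$, we have $|F_1|\le|u_{y'_x}|$. Also $F_2\le\sum_{j\ne y_x,y'_x}|u_j|$. Thus the empirical mean of $\psi$ is at most $\hat R'(f)$.

Put $\eta=\min\{|u_{y'_x}|,1/2\}$. By symmetry and monotonicity,
$$|F_1|\ge\mathbb E[\theta_2(\eta+Z)-\theta_2(Z)]\ge\eta\,\mathbb P(|Z|\le3/2).$$
Moreover, $F_2\ge2\,\mathbb E\min\{1,|Z|\}+\mathbb P(|Z|>3/2)$. For any $j\ne y_x,y'_x$, averaging over $\xi_j=\pm1$ and using the triangle inequality gives $2\,\mathbb E\min\{1,|Z|\}\ge\min\{|u_j|,1/2\}$. Therefore
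$$\psi\ge\min\{|u_{y'_x}|+|u_j|,\ 1/2\}.$$
If $\hat y_x=j$, the right side is at least $d_x^{y'_x}-d_x^j$, because $f_j(x)\ge f_{y'_x}(x)$ and $d_x^{y'_x}\le1/2$. If $\hat y_x\in\{y_x,y'_x\}$, then $d_x^{y'_x}-d_x^{\hat y_x}\le0$. Hence $\mathbb P(\hat y_x\ne y)-L_2^*\le\mathbb E\psi$.

With $U=\theta_2(\langle W\xi,x\rangle-\langle\xi,D_x\rangle)$, we can write
$$F_1=8\,\mathbb E_\xi\big[\mathbb I[\xi_{y_x}=0,\ \xi_{y'_x}=1]\,U\big],\qquad F_2=8\,\mathbb E_\xi\big[\mathbb I[\xi_{y_x}=\xi_{y'_x}=0]\,|U|\big].$$
Both have the form (4), with $M=m\Lambda^2$ by (5). Let $V$ be spanned by the eigenvectors with $m\Lambda^2\lambda_i\ge1$. Lemmas 4 and 1(c) give $\mathfrak R_n(\psi)\le C\Gamma'/\sqrt n$. Symmetrization and McDiarmid's inequality prove the second branch. $\square$

## D. Proof of Theorem 4

Let $\tilde R_\rho(f)$ be the empirical mean of the ordinary margin loss
$$\min\Big\{1,\Big(1-\frac{f_{y_x}(x)-\max_{j\ne y_x}f_j(x)}{\rho}\Big)_+\Big\}.$$

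**Theorem 4.** Fix $(\lambda_i)$ as in Section B. Let $m\ge2n+1$ and $q=\lceil16\log(2n)\rceil$. There is a distribution whose $i$th eigenvalue is at most $\lambda_i$ for every $i$, and for which
$$\mathbb E\sup_{f\in\mathcal F}\big(R(f)-\tilde R_\rho(f)\big)\ge\frac12\min\Big\{1,\frac{\Lambda^2\lambda_q}{4\rho^2}\Big\}.$$

For example, take $\lambda_i=i^{-3}$ and fix $\Lambda$ and $\rho$. Uniformly in $m$, the worst-case expected gap is $O(n^{-1/2})$ for the label distribution margin. For the ordinary margin, its supremum over $m$ is at least of order $(\log n)^{-3}$.

**Proof.** Two independent uniform vectors in $\{\pm q^{-1/2}\}^q$ have inner product above $1/2$ with probability at most $e^{-q/8}\le(2n)^{-2}$. By a union bound, there are unit vectors $z_2,\dots,z_{2n+1}\in\mathbb R^q$ with pairwise inner products at most $1/2$.

Put $p=\min\{1,\Lambda^2\lambda_q/(4\rho^2)\}$. Give the point $2\rho z_j/\Lambda$ label $j$ and probability $p/(2n)$. Give the origin label 2 and probability $1-p$. The second-moment operator has rank at most $q$ and trace at most $\lambda_q$, so the eigenvalue bounds hold.

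Set $w_j=\Lambda z_j$ if the $j$th point was sampled, and $w_j=0$ for all other labels. Every nonzero sample point has ordinary margin at least $\rho$, so $\mathbb E\tilde R_\rho(f)=1-p$. The origin and all unsampled points are misclassified, since their own score and the score of label 1 are both zero. At least $n$ of the nonzero points are unsampled, so $R(f)\ge1-p/2$. $\square$
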